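# Multi-Label Lossy Compression of Finite Sources: A Square-Root Law for the Worst-Case Cost of Perfect Perception

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Wu, Ma and Zhang reported that perception and classification do not trade off in the lossy compression of Bernoulli and scalar Gaussian sources. We determine how large this tradeoff can be for a finite source $X$ with several labels. Let $r$ be the rate needed for the conditional-entropy constraints alone. First, perfect perception can always be achieved at rate $O(\sqrt{rH(X)})$. With $K$ labels and $r\ge1$ nat, rate $O(r+\sqrt{r\log K})$ also suffices. Second, both bounds are optimal in the worst case up to absolute constants, and the square-root terms already arise when the labels are independent fair bits. Finally, for a family of uniform sources with many weak labels, reconstructed on the source alphabet, we compute the rate-perception-classification function under total variation to first order in the entropy.

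## I. Introduction

The information bottleneck (IB) [2] seeks a cheap description of a source that remains informative about a label. Rate-distortion-perception theory [3] asks for a reconstruction whose distribution is close to that of the source. Wang et al. [1] combined the two, with one conditional-entropy constraint for each of $K$ labels. For Bernoulli and scalar Gaussian sources, they report that the resulting rate-perception-classification (RPC) function does not depend on the perception level. Their Remark 4 extends this statement to independent labels on the same sources.

Related work treats a predefined classifier in restoration [4], universal encoders for Bernoulli sources [5], mismatched classifiers [6], and multi-task bottleneck representations [7]. Restrictions on the output are known to matter. An optimal IB representation may need more symbols than the source has [8], and a prescribed output distribution leads to minimum entropy coupling problems [9], [10]. The closest work in technique is by Makur and Polyanskiy [11], who ask when a symmetric channel is less noisy than a given channel. To our knowledge, the worst-case cost of perception with many labels has not been determined.

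### A. Motivations

Perfect perception fixes the probability of every output symbol. An efficient description may instead need many symbols that are rare but reliable, and each label may need different ones. Sending $X$ losslessly always resolves this conflict, at rate $H(X)$. The question is where the worst case lies between $r$ and $H(X)$. The answer shows how far the no-tradeoff conclusion of [1] can be extended.

### B. Our Contributions

- We convert any representation of a finite source, of rate $r$, into a reconstruction with perfect perception and rate $O(\sqrt{rH(X)})$. The conversion loses no information about any label and does not need to know the labels. A second construction, for $K$ known labels, removes the dependence on $H(X)$.
- We prove matching lower bounds. In particular, $K$ independent binary labels that can be served with one nat may need order $\sqrt{\log K}$ nats under perfect perception.
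- We give a family whose whole tradeoff curve is determined to first order. In this family, perception can cost a quarter of the source entropy.

**Table I.** Rate under perfect perception when classification alone needs rate $r$.

| Ref. | Setting | Rate |
|---|---|---|
| [1] | Scalar Gaussian source and label | $r$ |
| Theorems 1, 3 | Worst finite source of entropy at most $H$, with $0<r\le H$ | $\Theta(\sqrt{rH})$ |
| Theorems 2, 3 | Worst finite source with $K$ labels, with $r\ge1$ | $\Theta(r+\sqrt{r\log K})$ |

Section II sets up the problem. Sections III and IV give the upper and lower bounds. Section V discusses their scope, and Section VI concludes. The longer proofs are in the appendices.

**Notations:** Logarithms are natural, $[n]=\{1,\dots,n\}$, $t_+=\max\{t,0\}$, and $\varphi(t)=t\log t-t+1$. We write $h$ for binary entropy, $D(\cdot\|\cdot)$ for relative entropy, and $a\lesssim b$ if $a\le cb$ for an absolute constant $c$.

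## II. Problem Formulation

Let $X$ have full support on a finite alphabet $\mathcal X$. A *label* is any finite random variable jointly distributed with $X$. A *representation* is a variable generated from $X$ by a channel, so it is conditionally independent of the labels given $X$. Representations are finite, except for the countable variable $Z$ below. A *reconstruction* $\hat X$ is a representation with values in $\mathcal X$.

Following [1], define
$$
R(P,\mathbf C)=\min_{p_{\hat X|X}}\big\{I(X;\hat X):\ d_{TV}(p_X,p_{\hat X})\le P,\ \ H(S_k|\hat X)\le C_k\ \ \forall k\in[K]\big\}.
$$
We assume $C_k\ge H(S_k|X)$, so the problem is feasible. Adding the constraint $\mathbb E\Delta(X,\hat X)\le D$ gives $R(D,P,\mathbf C)$. Perfect perception is $P=0$, and $P=\infty$ means no perception constraint. As noted in [1], the coding theorem of [12] identifies these functions with the optimal asymptotic rates when common randomness is available and every letter must satisfy the constraints.

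We use two standard facts throughout.

*1) Densities:* A density is a function $g\ge0$ on $\mathcal X$ with $\mathbb Eg(X)=1$. For a representation $Y$, put $g_Y=\mathbb E[g(X)|Y]$ and $\operatorname{Ent}(g_Y)=\mathbb E[g_Y\log g_Y]=\mathbb E\varphi(g_Y)$. With $g^s(x)=p(x|s)/p(x)$,
$$
I(S;Y)=\sum_s p(s)\operatorname{Ent}(g^s_Y).\tag{1}
$$

*2) Partitions:* Let $V$ be a function of $X$, and call its level sets cells. Suppose that on each cell the reconstruction has law $p_{X|V=v}$. Then $\hat X\sim p_X$ and $\hat X$ determines $V$, so
$$
I(X;\hat X)=H(V)+I(X;\hat X|V),\qquad I(S;\hat X)=I(S;V)+I(S;\hat X|V).\tag{2}
$$
Any representation $U$ satisfies $I(X;U|V)\le I(X;U)$ and $I(S;U)\le I(S;V)+I(S;U|V)$. It therefore suffices to match the label information of $U$ on each cell.

## III. Bounding the Cost of Perfect Perception

### A. An Arbitrary Number of Labels

**Theorem 1.** *Let $U$ be a representation of a finite source $X$, and let $c_0=3\cdot10^4$. There is a reconstruction $\hat X\sim p_X$, whose channel depends only on $p_{X,U}$, such that $I(S;\hat X)\ge I(S;U)$ for every label $S$ and*
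$$
I(X;\hat X)\le c_0\sqrt{I(X;U)H(X)}.
$$
*Consequently, $R(0,\mathbf C)\le c_0\sqrt{R(\infty,\mathbf C)H(X)}$. If $\Delta$ is a metric or a squared Euclidean distance, then also $R(2D,0,\mathbf C)\le c_0\sqrt{R(D,\infty,\mathbf C)H(X)}$.*

Posterior sampling gives perfect perception and at most doubles the squared error [3], but it can lose most of the label information. We mix it with an occasional exact transmission of $X$, which retains a known fraction of that information. We then compensate for this fraction by observing many copies of $U$.

Extra copies help only when one copy says little about $X$. The first lemma arranges this by enforcing a strong data processing inequality [13] on each cell of a partition.

**Lemma 1.** *For every $m>0$ there is a function $V$ of $X$ with $H(V)\le15000\,m\,I(X;U)$ such that, conditionally on each cell,*
$$
\operatorname{Ent}(g_U)\le\operatorname{Ent}(g)/m\quad\text{for every density }g.\tag{3}
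$$

This is an auxiliary step, and we claim no novelty for it. It is an entropy analogue of expander decomposition [14] combined with a converse to the expander mixing lemma [15]. Appendix A gives a full proof.

**Lemma 2.** *Let $Z$ be a representation and $\theta\in(0,1]$. Let $\hat X=X$ with probability $\theta$, and otherwise draw $\hat X$ from $p_{X|Z}(\cdot|Z)$. Then $\hat X\sim p_X$, and every density $g$ satisfies*
$$
\operatorname{Ent}(g_{\hat X})\ge\theta A_Z(g),\qquad A_Z(g):=\mathbb E\big[g(X)\log\mathbb E[g_Z|X]\big].
$$

*Proof:* The law of $(X,\hat X)$ is symmetric. Hence $\hat X\sim p_X$, and $g_{\hat X}$ is the function $\bar g=\theta g+(1-\theta)\tilde g$, where $\tilde g=\mathbb E[g_Z|X]$. The density $\tilde g$ is positive wherever $g$ is. Gibbs' inequality gives
$$
\operatorname{Ent}(\bar g)\ge\mathbb E[\bar g\log\tilde g]=\theta A_Z(g)+(1-\theta)\operatorname{Ent}(\tilde g)\ge\theta A_Z(g).\qquad\blacksquare
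$$

The number of copies will be random and heavy-tailed, a device reminiscent of randomized multilevel estimation [16]. This lets us handle likelihood ratios of every size at constant overhead.

**Lemma 3.** *Assume (3). Independently of $X$, draw $J\ge0$ with $\Pr(J=j)=w_j:=\frac34\,4^{-j}$, and then $N\sim\mathrm{Poisson}(2^Jm)$. Let $Z=(J,N,U^{(0)},\dots,U^{(N)})$, where the $U^{(i)}$ are conditionally independent copies of $U$ given $X$. Then every density $g$ satisfies $A_Z(g)\ge10^{-4}\,m\operatorname{Ent}(g_U)$.*

*Proof:* See Appendix B. ∎

*Proof of Theorem 1:* Put $r=I(X;U)$ and $H=H(X)$. If $r=0$, take an independent copy of $X$. Otherwise let $m=\sqrt{H/r}$. If $m<10^4$, take $\hat X=X$, whose rate is $m\sqrt{rH}$.

If $m\ge10^4$, take $V$ from Lemma 1, $Z$ from Lemma 3, and $\theta=10^4/m$. Output $X$ with probability $\theta$, and otherwise output a sample $X'$ from $p_{X|V,Z}$. On each cell, Lemmas 2 and 3 give $\operatorname{Ent}(g_{\hat X})\ge\operatorname{Ent}(g_U)$ for all $g$. By (1) and (2), $\hat X\sim p_X$ and $I(S;\hat X)\ge I(S;U)$ for all $S$.

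Since $\mathbb EN=3m/2$, we have $I(X;Z)\le(1+3m/2)r$. Convexity of mutual information in the channel yields
$$
I(X;\hat X)\le\theta H+H(V)+I(X;Z)\le\frac{10^4H}{m}+(15002\,m+1)r\le c_0\sqrt{rH}.
$$

For the distortion claim, suppose $U$ is a reconstruction with distortion at most $D$. Given $(V,Z)$, which includes $U^{(0)}$, the variables $X$ and $X'$ are i.i.d. For a metric, the triangle inequality through $U^{(0)}$ gives $\mathbb E\Delta(X,X')\le2D$. For squared distance, $\mathbb E\|X-X'\|^2=2\,\mathbb E\|X-\mathbb E[X|V,Z]\|^2\le2D$. The same argument covers $r=0$. ∎

### B. A Given Number of Labels

When the labels are known, $H(X)$ can be replaced by a quantity of order $r+1+\log K$.

**Theorem 2.** *For every finite source with $K$ labels, and $r=R(\infty,\mathbf C)$,*
$$
R(0,\mathbf C)\lesssim r+1+\sqrt{(r+1)\log K}.
$$

*Proof:* We partition the source so that Theorem 1 is needed only on sets of size polynomial in $K$. On the other sets, either the representation is deterministic or the symbols are light enough to be grouped into outputs of nearly the desired probabilities. Appendix C gives the details. ∎

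## IV. The Role of Many Labels in the Tradeoff

### A. Matching Lower Bounds

**Theorem 3.** *The following hold with finite sources and labels that are mutually independent fair bits.*

*(a) For all $0<r\le H$ and $\zeta>0$, there is an instance with $H(X)=H$, $R(\infty,\mathbf C)\le r$ and $R(0,\mathbf C)\ge(1-\zeta)\sqrt{rH}$.*

*(b) For all sufficiently large $K$ and all $1\le r\le\log K$, there is an instance with $K$ labels, $R(\infty,\mathbf C)\le r$ and $R(0,\mathbf C)\ge\frac15\sqrt{r\log K}$.*

*Proof:* See Appendix D. ∎

The examples use the $\chi^2$ comparison of erasure and symmetric channels, in the spirit of [11]. Revealing $X$ with probability $\varepsilon$, and signalling an erasure otherwise, keeps an $\varepsilon$ fraction of the information about a weak label. Under perfect perception the erasures must look like ordinary symbols. Keeping the same information then requires revealing $X$ with probability about $\sqrt\varepsilon$. The proof shows that no other channel avoids this increase.

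**Corollary 1.** *Consider finite instances with $R(\infty,\mathbf C)\le r$.*

*(a) If $0<r\le H$, the supremum of $R(0,\mathbf C)$ subject to $H(X)\le H$ lies between $\sqrt{rH}$ and $c_0\sqrt{rH}$.*

*(b) If $r\ge1$, its supremum over instances with $K$ labels is $\Theta(r+\sqrt{r\log K})$.*

*Proof:* Combine Theorems 1–3. In the cases of (b) not covered by Theorem 3, we have $\sqrt{r\log K}\lesssim r$. There it suffices to take $H(X)=r$, $S_k=X$ and $C_k=0$. ∎

### B. The Tradeoff at Every Perception Level

The next result shows that the cost persists under imperfect perception.

**Theorem 4.** *Fix $\varepsilon\in(0,1)$. For $X$ uniform on $[n]$, there are finitely many independent fair binary labels and thresholds $\mathbf C_n$ such that, with reconstructions on $[n]$ and for every fixed $P\in[0,1]$,*
$$
\lim_{n\to\infty}\frac{R(P,\mathbf C_n)}{\log n}=
\begin{cases}
\sqrt\varepsilon\Big(1-\dfrac{P}{1+\sqrt\varepsilon}\Big),&0\le P\le1-\varepsilon,\\[2mm]
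\varepsilon,&1-\varepsilon\le P\le1.
\end{cases}
$$

*Proof:* Achievability and the converse are in Appendix E. ∎

At $\varepsilon=1/4$, the normalized rate falls linearly from $1/2$ to $1/4$. For every fixed $P<1$, the limiting ratio $R(P,\mathbf C_n)/R(\infty,\mathbf C_n)$ is unbounded as $\varepsilon\to0$.

## V. Discussions

*1) Scope of the model:* The tradeoff comes from atoms. An atomless alphabet can be split into sets with the probabilities of any finite representation, which makes perfect perception free. Our lower bounds concern the single-letter constraints of [1]. They do not cover classifiers that see a whole block or the common randomness. Theorem 4 also uses the restriction of $\hat X$ to the source alphabet.

*2) Noiseless labels:* The labels in Theorems 3 and 4 are noisy, and Theorem 4 uses at least exponentially many weak labels. We do not determine the worst case when all labels are functions of $X$.

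*3) Constants:* The best constant in Theorem 1 lies between $1$ and $c_0$. We have not tried to optimize $c_0$.

## VI. Conclusions

For finite sources with many labels, the worst-case rate under perfect perception is, up to a constant, the geometric mean of the classification rate and the source entropy. With $K$ labels and classification rate $r\ge1$, it is of order $r+\sqrt{r\log K}$. The square-root growth occurs even when the labels are mutually independent.

## Appendix A: Proof of Lemma 1

Let $\lambda=1/(15000m)$, and choose a partition $V$ that maximizes $I(V;U)-\lambda H(V)$. Comparison with the trivial partition gives $H(V)\le I(X;U)/\lambda$.

Work conditionally on one cell. For a subset $A$ of probability $a>0$, put $y=\Pr(X\in A|U)$. Splitting off $A$ cannot improve the objective, so
$$
\mathbb E[a\varphi(y/a)]\le I(\mathbf 1_A;U)\le\lambda h(a)\le\lambda a\log(e/a).\tag{4}
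$$

Let $E=\{y>4\sqrt a\}$. On $E$ we have $a\varphi(y/a)\ge y\log\frac{y}{ea}\ge\frac y3\log(e/a)$. Off $E$ we have $a\varphi(y/a)\ge\frac{(y-a)^2}{2\max\{y,a\}}\ge\frac{(y-a)^2}{8\sqrt a}$. Since $a^{1/4}\log(e/a)\le2$, (4) gives
$$
\mathbb E[y\mathbf 1_E]\le3\lambda a,\qquad\mathbb E[(y-a)^2\mathbf 1_{E^c}]\le16\lambda a^{5/4}.\tag{5}
$$

For $t\ge0$ let $\Phi(t)=\varphi(1+t)$. Its derivative $\log(1+t)$ is increasing and concave, which implies $\Phi(\sum_{i=1}^jt_i)\le j\sum_i\Phi(t_i)$. We also use the elementary bounds
$$
\tfrac13\min\{t,1\}^2\le\Phi(t)\le\tfrac12t^2,\qquad\Phi(|t-1|)\le\varphi(t)\le3\Phi(|t-1|).
$$

Take a function $b\ge0$ of $X$ with $\mathbb Eb\le1$. Let $a_t,y_t,E_t$ be the quantities above for the set $\{b>t\}$. All integrals run over $t>0$ with $a_t>0$. Put
$$
M=\mathbb E\Phi(b)=\int\Phi'(t)a_t\,dt,\qquad G=\{t\ge1:a_t\ge t^{-8}\}.
$$
The layer-cake formula gives $|\mathbb E[b|U]-\mathbb Eb|\le Q_1+Q_2+Q_3$, where
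$$
Q_1=\int y_t\mathbf 1_{E_t}\,dt,\qquad Q_2=\int_G|y_t-a_t|\,dt,\qquad Q_3=\int_{G^c}|y_t-a_t|\mathbf 1_{E_t^c}\,dt.
$$

*First term:* We have $Q_1=\mathbb E[\int_0^{b}\mathbf 1_{E_t}dt\,|\,U]$. Jensen's inequality, monotonicity of $\Phi'$, and (5) give
$$
\mathbb E\Phi(Q_1)\le\mathbb E\int_0^b\Phi'(t)\mathbf 1_{E_t}\,dt=\int\Phi'(t)\,\mathbb E[y_t\mathbf 1_{E_t}]\,dt\le3\lambda M.
$$

*Second term:* The measure $a_t\,dt$ has mass at most one, and $\Phi(0)=0$. By Jensen's inequality and (4),
$$
\mathbb E\Phi(Q_2)\le\int_Ga_t\,\mathbb E\varphi(y_t/a_t)\,dt\le\lambda\int_Ga_t(1+8\log t)\,dt\le10\lambda M.
$$

*Third term:* Minkowski's inequality and (5) give $\|Q_3\|_2\le4\sqrt\lambda\int_{G^c}a_t^{5/8}dt$. For $t<1$, Markov's inequality gives $a_t\le\min\{1,3M/t^2\}$, so this range contributes at most $5\sqrt{3M}$ to the integral. For $t\ge1$ outside $G$, we have $a_t^{5/8}\le\sqrt{a_t}/t$. By Cauchy–Schwarz, this range contributes at most $\sqrt{M/\log2}$. The integral is thus at most $10\sqrt M$, and $\mathbb E\Phi(Q_3)\le800\lambda M$.

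Together, $\mathbb E\Phi(|\mathbb E[b|U]-\mathbb Eb|)\le3\cdot813\,\lambda M$. Apply this to $b=(g-1)_+$ and $b=(1-g)_+$, whose means are equal and at most one. We obtain
$$
\operatorname{Ent}(g_U)\le3\,\mathbb E\Phi(|g_U-1|)\le18\cdot813\,\lambda\,\mathbb E\Phi(|g-1|)\le\operatorname{Ent}(g)/m.\qquad\blacksquare
$$

## Appendix B: Proof of Lemma 3

Fix $g$, and write $A=A_Z(g)$, $\kappa=g_U$ and $\eta=\mathbb E(\sqrt\kappa-1)^2$.

*Preliminaries:* Let $T>0$ be a square-integrable function of $Z$. Wherever $g>0$, Cauchy–Schwarz gives $\mathbb E[T|X]^2\le\mathbb E[g_Z|X]\,\mathbb E[T^2/g_Z|X]$. Take logarithms, average with weight $g$, and apply Jensen's inequality to the last factor. This gives
$$
A\ge2\,\mathbb E\big[g\log\mathbb E[T|X]\big]-\log\mathbb ET^2.\tag{6}
$$

We also need the standard dual form of (3). For a function $f$ of $U$, let $g'$ be the density proportional to $e^{m\mathbb E[f|X]}$. By (3) and Gibbs' inequality,
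$$
\log\mathbb Ee^{m\mathbb E[f|X]}=m\mathbb E[g'_Uf]-\operatorname{Ent}(g')\le m\big(\mathbb E[g'_Uf]-\operatorname{Ent}(g'_U)\big)\le m\log\mathbb Ee^f.\tag{7}
$$
Expanding (7) to second order at $f=0$ gives $\operatorname{Var}(\mathbb E[f|X])\le\operatorname{Var}(f)/m$.

*A product test:* Let $\psi=\kappa-1$ when $\kappa\le1$, and $\psi=\log\kappa$ otherwise. Put $\psi_j=\min\{\psi,2^{j+1}\}$. Using $\log s\le(s-1)/\sqrt s$ for $s\ge1$, we get
$$
\psi_j\le\kappa-1,\qquad\psi_j^2e^{(\psi_j)_+/2}\le4(\sqrt\kappa-1)^2.\tag{8}
$$
With $\gamma=1/20$, take $T=\prod_{i=1}^N\big(1+\gamma2^{-J}\psi_J(U^{(i)})\big)$. The Poisson generating function gives
$$
\mathbb E[T|X,J=j]=e^{\gamma m\mathbb E[\psi_j|X]},\qquad\mathbb E[T^2|X,J=j]=e^{m\mathbb E[f_j|X]},
$$
where $f_j=2\gamma\psi_j+\gamma^22^{-j}\psi_j^2$. The function $f_j$ has the sign of $\psi_j$, and $|f_j|\le2.1\gamma|\psi_j|$. From $e^f-1\le f+\frac12f^2e^{f_+}$ and (8),
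$$
e^{f_j}-1\le2\gamma(\kappa-1)+13\gamma^2(\sqrt\kappa-1)^2.
$$
Hence (7) gives $\log\mathbb ET^2\le\gamma m\eta$.

On the ranges $[0,1]$, $[1,e^2]$ and $(e^2,\infty)$ of $\kappa$, the function $\kappa\psi_0-\kappa+1$ equals $(\kappa-1)^2$, $\varphi(\kappa)$ and $\kappa+1$, respectively. Each is at least $(\sqrt\kappa-1)^2$, so $\mathbb E[g\psi_0]=\mathbb E[\kappa\psi_0]\ge\eta$. Now (6) yields
$$
A\ge\frac{m\eta}{20}+2\,\mathbb E[gL_1],\qquad L_1:=\log\sum_jw_je^{\gamma m\mathbb E[\psi_j-\psi_0|X]}\ge0.\tag{9}
$$

*A sum test:* Let $\chi=\sqrt\kappa\,\mathbf 1\{\kappa>e^2\}$. Then $\mathbb E\chi^2\le2.6\eta$ and $\mathbb E\chi\le\mathbb E\chi^2/e\le\eta$. Take $T=1+2^{-J}\sum_{i=1}^N\chi(U^{(i)})$. Given $(X,J)$, it has mean $1+m\mathbb E[\chi|X]$ and variance at most $m\mathbb E[\chi^2|X]$. The variance bound after (7) gives
$$
\mathbb ET^2\le(1+m\eta)^2+5.2\,m\eta\le e^{8m\eta}.
$$
By (6) and (9),
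$$
2\,\mathbb E[gL_2]\le A+8m\eta\le161A,\qquad L_2:=\log(1+m\mathbb E[\chi|X]).\tag{10}
$$

*Combining the tests:* Let $\xi=(\psi-2)_+$ and $\ell=m\mathbb E[\xi|X]$. Then $\psi_j-\psi_0=\min\{\xi,2^{j+1}-2\}$, and $\chi=e^{1+\xi/2}\ge\xi$ wherever $\xi>0$. In particular, $L_2\ge\log(1+\ell)$. We claim that, at every value of $X$,
$$
\ell\le40L_1+120L_2.\tag{11}
$$

*Case 1:* If $\ell\le2$, then $\ell\le2\log(1+\ell)\le2L_2$.

*Case 2:* Suppose $\ell>2$ and $m\mathbb E[\xi\mathbf 1\{\xi>\ell\}|X]\ge\ell/2$. Since $e^{t/2}/t$ increases for $t\ge2$, we get $m\mathbb E[\chi|X]\ge e^{\ell/2}$. Again $\ell\le2L_2$.

*Case 3:* Otherwise $\ell>2$ and $m\mathbb E[\min\{\xi,\ell\}|X]\ge\ell/2$. Take the least $j$ with $2^{j+1}\ge\ell+2$. Then $1/w_j\le\frac43(\ell+2)^2\le(1+\ell)^3$. The $j$th term in $L_1$ gives $L_1\ge\ell/40-3L_2$. This proves (11).

Finally, $\varphi(\kappa)\le14(\sqrt\kappa-1)^2+\kappa\xi$. For $\kappa\le e^2$ this follows from $\varphi(\kappa)\le(\kappa-1)^2$, and otherwise from $\varphi(\kappa)=\kappa\xi+\kappa+1$. By (9)–(11),
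$$
m\operatorname{Ent}(g_U)\le14m\eta+\mathbb E[g\ell]\le(280+20+9660)A\le10^4A.\qquad\blacksquare
$$

## Appendix C: Proof of Theorem 2

Let $U$ attain $r$, and put $L=(K+2)^4\ge81$.

*Rounding:* We use a standard extreme-point argument twice. Suppose a representation $U'$ with law $q$ is generated in two stages. Given $X$, select a distribution $\nu$, called an *option*, from a finite list. Then draw $U'\sim\nu$. The following quantities are linear in the selection probabilities:

- the $K$ cross-entropies $\mathbb E[-\log p(S_k|U')]$, with the original laws $p(s_k|u')$ held fixed;
- $\mathbb ED(\nu\|q)$, with $q$ held fixed;
- any $j$ chosen probabilities of events in $(X,U')$.

Consider the selections that preserve these values and use only options that originally had positive probability. An extreme point of this polytope has at most $|\mathcal X|+K+j+1$ nonzero entries. Thus each source symbol uses a single option, except for at most $K+j+1$ *fractional* symbols. No $I(S_k;U')$ decreases, because cross-entropy bounds conditional entropy from above. The new rate is at most $\mathbb ED(\nu\|q)$.

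*Step 1 (reducing the alphabets):* The strong functional representation lemma [17] states that $U=f(X,\Omega)$ for some $\Omega$ independent of $X$, with $H(U|\Omega)\le I+\log_2(I+1)+4$, where $I=I(X;U)$ and all quantities are in bits. In nats this is at most $3r+3$.

By Carathéodory's theorem, we may replace $\Omega$ by a variable with at most $K+2$ values while preserving $H(U|\Omega)$ and all $H(S_k|U,\Omega)$. Then $U_0=(\Omega,f(X,\Omega))$ meets the label constraints, and $I(X;U_0)\le3r+3$.

Write its law as $q(\omega,a)=p(\omega)p(a|\omega)$. Call a value *rare* if $q<1/L$, and *frequent* otherwise. For a rare value with $p(\omega)\ge(K+2)^{-2}$, we have $\log\frac1q\le2\log\frac1{p(a|\omega)}$. The remaining $\omega$ satisfy $\sum p(\omega)\log\frac1{p(\omega)}\le\sum\sqrt{p(\omega)}\le1$. Therefore
$$
\mathbb E\big[\mathbf 1\{U_0\text{ rare}\}\log(1/q(U_0))\big]\le2I(X;U_0)+1.
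$$

Given $X$, draw $U_0$. If it is rare, select the point mass at $U_0$ as the option. Otherwise select the empirical distribution of $L$ fresh samples from the law of $U_0$ given $X$ and given that it is frequent. Drawing from the selected option reproduces the channel.

There are at most $L$ frequent values. So the empirical distribution has expected $\chi^2$-divergence, and hence expected relative entropy, at most one from its mean. The empirical options thus contribute at most $I(X;U_0)+\log2+1$ to $\mathbb ED(\nu\|q)$. Rounding with $j=0$ gives a representation $U_1$ of rate $\lesssim r+1$ that meets the label constraints.

Partition $\mathcal X$ into the fractional symbols, one cell for each rare point mass, and the *pool* of symbols that use a single empirical option $\nu(x)$. This partition $V_1$ satisfies
$$
H(V_1)+I(X;U_1|V_1)\le I(X;U_1)+\log3.
$$
Use Theorem 1 on the fractional cell and independent resampling on the point-mass cells. On the pool, $U_1$ has at most $L$ values and depends on $X$ only through $\nu(X)$, which has at most $4^L$ values.

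*Step 2 (creating slack):* On the pool, apply Lemma 1 with $m=2$ to the pair $(\nu(X),U_1)$. This adds $\lesssim r+1$ to the entropy of the partition. Work conditionally on one resulting cell, and let $r'=I(X;U_1)$ there. By (1), $I(S_k;\nu(X))\ge2I(S_k;U_1)$.

Call $x$ *light* if its probability is below $L^{-6}$. Call $u$ *common* if $\Pr(X\text{ light},U_1=u)\ge L^{-2}$. Toss an independent coin with success probability $1/L$. Declare *disclosure* if the coin succeeds, or if $X$ is light and $U_1$ is not common. Disclosure has probability at most $2/L$. Let $U_2$ consist of the coin and $U_1$, with $\nu(X)$ appended upon disclosure. Then
$$
I(S_k;U_2)\ge(1+1/L)\,I(S_k;U_1),\qquad I(X;U_2)\le r'+\log2+2\log4.\tag{12}
$$

Round again. A light symbol has as options the laws of $U_2$ given that symbol with and without disclosure. Every other symbol keeps its law as its only option. Preserve $\Pr(X\text{ light},\text{ no disclosure},\,U_1=u)$ for each common $u$. With at most two options per symbol, the result $U_3$ has rate at most $I(X;U_2)+\log2$. At most $2L$ symbols are fractional.

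Split the cell into three sets.

- The symbols that are fractional or not light number at most $L^7$. Apply Theorem 1 to $U_3$ on this set.
- The other light symbols that always disclose have mass at most $2/L$. Partition them by $\nu(X)$ and resample independently. This adds at most $2\log4$ to the rate. It loses no label information, because here $U_3$ depends on $X$ only through $\nu(X)$.
- The remaining symbols never disclose. Call this set $B$.

*Step 3 (embedding on $B$):* Assume $B$ is nonempty. On $B$, identify the values of $U_3$ with the common $u$. Each satisfies
$$
\mu(u):=\Pr(X\in B,U_3=u)\ge(1-1/L)L^{-2}-2L^{-5}\ge L^{-2}/2.
$$
List the symbols of $B$, and cut the list where the cumulative mass first reaches each partial sum of $\mu$. This gives sets $B_u$ with $|\Pr(B_u)-\mu(u)|\le L^{-6}\le\delta\mu(u)$, where $\delta=2L^{-4}$.

Let $Y=U_3$ with probability $1-\delta$. Otherwise draw $Y$ independently, with probabilities proportional to $\Pr(B_u)-(1-\delta)\mu(u)\ge0$. Draw $\hat X$ from $p_X$ conditioned on $B_Y$. Then $\hat X$ has law $p_{X|X\in B}$, and its rate on $B$ is at most that of $U_3$. For a density $g$ on $B$,
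$$
g_Y(u)-1=\rho_u\,(g_{U_3}(u)-1),\qquad\rho_u=\frac{(1-\delta)\mu(u)}{\Pr(B_u)}\in[1-2\delta,1].
$$

For $z\ge-1$ and $\rho\in[0,1]$, Taylor's formula gives $\varphi(1+\rho z)=z^2\int_0^1\frac{(\rho-s)_+}{1+sz}\,ds$. Consequently,
$$
\varphi(1+z)-\varphi(1+\rho z)\le\sqrt{1-\rho}\;z^2\int_0^1\frac{\sqrt{1-s}}{1+sz}\,ds\le4\sqrt{1-\rho}\;\varphi(1+z).
$$
For $z\le0$, the last step holds because the integral is at most $2$ and $\varphi(1+z)\ge z^2/2$. For $z>0$, it follows from Chebyshev's integral inequality $\int_0^1\frac{1-s}{1+sz}ds\ge\frac12\int_0^1\frac{ds}{1+sz}$.

By (1), the embedding retains at least the fraction $(1-\delta)(1-4\sqrt{2\delta})\ge1-\frac1{2L}$ of each label's information on $B$. Since $(1-\frac1{2L})(1+\frac1L)\ge1$, (2) and (12) give $I(S_k;\hat X)\ge I(S_k;U_1)$ on the whole cell. By (2), all the label constraints hold and $\hat X\sim p_X$.

*Total rate:* The partitions and embeddings together cost $\lesssim r+1$. Theorem 1 was used on disjoint sets of size at most $L^7$. Their probabilities $\pi_i$ and conditional rates $r_i$ satisfy $\sum_i\pi_ir_i\lesssim r+1$. By Cauchy–Schwarz, they cost at most
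$$
c_0\sum_i\pi_i\sqrt{7r_i\log L}\lesssim\sqrt{(r+1)(1+\log K)}.\qquad\blacksquare
$$

## Appendix D: Proof of Theorem 3

*Independent labels:* Let $f_1,\dots,f_K$ be mean-zero functions of $X$, and let $\alpha>0$ satisfy $\alpha\sum_k|f_k|\le1$. Define
$$
p(x,s)=2^{-K}p_X(x)\Big(1+\alpha\sum_ks_kf_k(x)\Big),\qquad s\in\{-1,1\}^K.
$$
The labels are independent fair bits, and $\mathbb E[S_k|X]=\alpha f_k(X)$. The series $\log2-h(\frac{1+t}2)=\sum_{j\ge1}\frac{t^{2j}}{2j(2j-1)}$ shows that every representation $Y$ satisfies
$$
\frac{\alpha^2}2\|\mathbb E[f_k|Y]\|_2^2\le I(S_k;Y)\le\frac{\alpha^2}{2}\cdot\frac{\|\mathbb E[f_k|Y]\|_2^2}{1-\alpha^2\|f_k\|_\infty^2}.\tag{13}
$$

*A divergence bound:* Let $\pi,q$ be distributions. Suppose $q\le p$ on a set on which $\sum\pi(y)^2\ge c$. Then
$$
D(\pi\|q)\ge\sqrt{c-t}\,\log\frac t{ep}\qquad\text{for }ep\le t\le c.\tag{14}
$$
Indeed, entries of $\pi$ below $t$ contribute at most $t$ to the sum of squares. The other entries in the set therefore have total mass at least $\sqrt{c-t}$. Each term of $D(\pi\|q)=\sum q\varphi(\pi/q)$ is nonnegative and at least $\pi\log\frac\pi{eq}$.

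*The example:* Let $X\in\{0,1,\dots,K\}$ with $p_X(0)=1-\delta$ and $p_X(k)=p:=\delta/K$. Take $f_k=\mathbf 1\{X=k\}-p$ and $\alpha\le1/2$. Let $U=X$ with probability $\varepsilon$, and $U=0$ otherwise. Set $C_k=H(S_k|U)$. Convexity gives $R(\infty,\mathbf C)\le\varepsilon H(X)$. The event $U=k$ shows that $\|\mathbb E[f_k|U]\|_2^2\ge\varepsilon p(1-p)^2$.

Let $\hat X\sim p_X$ be feasible, with channel $W$. By (13),
$$
(1-\alpha^2)\varepsilon p(1-p)^2\le\operatorname{Var}\big(\Pr(X=k|\hat X)\big)\le p\sum_{y\ge1}W(y|k)^2+\frac{p^2}{1-\delta}.
$$
Thus $\sum_{y\ge1}W(y|k)^2\ge\varepsilon':=(1-\alpha^2)(1-p)^2\varepsilon-\frac p{1-\delta}$ for every $k\in[K]$. Applying (14) to these $K$ rows gives
$$
R(0,\mathbf C)\ge\delta\sqrt{\varepsilon'-t}\,\log\frac{tK}{e\delta}\qquad\text{for }ep\le t\le\varepsilon'.\tag{15}
$$

For (a), take $\varepsilon=r/H$ and $t=1/\log K$. For large $K$, choose $\delta$ so that $H(X)=h(\delta)+\delta\log K=H$. As $K\to\infty$, we have $\delta\to0$ and $\delta\log K\to H$. The right side of (15) tends to $\sqrt{(1-\alpha^2)rH}$. Choose $\alpha$ small and then $K$ large.

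For (b), take $\delta=\alpha=1/2$, $\varepsilon=r/\log K$ and $t=\varepsilon/4$. For large $K$, uniformly in $r$, we have $H(X)\le\log K$ and $\varepsilon'\ge\varepsilon/2$. Then (15) is at least $\frac14\sqrt\varepsilon\log\frac{\varepsilon K}{2e}\ge\frac15\sqrt{r\log K}$. ∎

## Appendix E: Proof of Theorem 4

Let $F$ be the space of mean-zero functions on $[n]$ that vanish at $n$. It has dimension $n-2$. Let $f_1,\dots,f_K$ be a $(1/n)$-net of its unit sphere in $L^2(p_X)$, so $\|f_k\|_\infty\le\sqrt n$. Build labels as in Appendix D with $\alpha=1/(Kn)$, and set $C_k=\log2-\varepsilon\alpha^2/2$.

*Achievability:* Choose $B\subseteq[n-1]$ of size $\min\{n-1,\lfloor nP/(1-\varepsilon)\rfloor\}$, and let $B'=[n-1]\setminus B$.

- If $X\in B\cup\{n\}$, output $X$ with probability $\varepsilon$, and $n$ otherwise.
- If $X\in B'$, output $X$ with probability $\sqrt\varepsilon$, and a uniform element of $B'$ otherwise.

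The total variation distance is $|B|(1-\varepsilon)/n\le P$. For $f\in F$, the outputs in $B$ contribute $\frac\varepsilon n\sum_Bf^2$ to $\|\mathbb E[f|\hat X]\|_2^2$. On $B'$ the channel preserves the mean of $f$ and scales its deviations by $\sqrt\varepsilon$, so those outputs contribute at least $\frac\varepsilon n\sum_{B'}f^2$. By (13), all the label constraints hold.

With $\beta=(|B|+1)/n$, the rate is at most $\log2+(\beta\varepsilon+(1-\beta)\sqrt\varepsilon)\log n$. Since $\beta\to\min\{1,P/(1-\varepsilon)\}$, this gives the stated value as an upper bound.

*Converse:* Let $\hat X$ be feasible, with law $q$ and posteriors $\pi_y=p_{X|\hat X=y}$. The operator $\mathcal Tf=\mathbb E[f(X)|\hat X]$ is a contraction from $L^2(p_X)$ to $L^2(q)$. By (13) and the net property,
$$
\|\mathcal Tf\|\ge\sigma_n\|f\|\quad(f\in F),\qquad\sigma_n=\sqrt{\varepsilon(1-1/n)}-1/n.
$$

Take $n$ large enough that $\sigma_n>0$. Let $\Pi$ be the orthogonal projection onto $\mathcal TF$, and let $e_y=\mathbf 1_y/\sqrt{q(y)}$. Put $d_y=\|\Pi e_y\|^2$, with $d_y=0$ if $q(y)=0$. Then $d_y\le1$ and $\sum_yd_y=n-2$.

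Write $\Pi e_y=\mathcal Tf$ with $\|f\|\le\sqrt{d_y}/\sigma_n$. Since $\langle\mathcal T^*e_y,f\rangle=d_y$, Cauchy–Schwarz gives
$$
s_y\sum_x\pi_y(x)^2=\|\mathcal T^*e_y\|^2\ge\sigma_n^2d_y,\qquad s_y:=nq(y).\tag{16}
$$

Call $y$ *good* if $d_y\ge1-n^{-1/2}$ and $s_y\le\log n$. All but at most $2\sqrt n+n/\log n$ symbols are good. Put $\varepsilon_n=\sigma_n^2(1-n^{-1/2})$, which tends to $\varepsilon$. For good $y$, (16) gives $\sum_x\pi_y(x)^2\ge\varepsilon_n/s_y$, and hence $s_y\ge\varepsilon_n$. Apply (14) to $D(\pi_y\|p_X)$ with $t=(\log n)^{-2}$. Uniformly over feasible channels,
$$
\frac{I(X;\hat X)}{\log n}\ge(1-o(1))\,\frac{\sqrt\varepsilon}{n}\sum_{y\text{ good}}\sqrt{s_y}.\tag{17}
$$

Since $s_y\ge\varepsilon_n$, the right side is at least $\varepsilon-o(1)$. Moreover, every $s\ge\varepsilon_n$ satisfies
$$
\sqrt s\ge\frac{\sqrt{\varepsilon_n}+\min\{s,1\}}{1+\sqrt{\varepsilon_n}}.
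$$
This is immediate for $s\ge1$, and for $s\le1$ it says $(\sqrt s-\sqrt{\varepsilon_n})(1-\sqrt s)\ge0$. Finally,
$$
\frac1n\sum_y\min\{s_y,1\}=1-d_{TV}(p_X,q)\ge1-P.
$$
The right side of (17) is therefore also at least $\sqrt\varepsilon\big(1-\frac P{1+\sqrt\varepsilon}\big)-o(1)$. ∎
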